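# The Price of Low Support in Mining a Dominant Association Rule

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Morishita and Sese showed how to find the association rule of largest chi-squared value, for a fixed conclusion, without a minimum support. The problem is NP-hard, and their search can take exponential time. We determine what low support costs when one rule dominates the data.

Let $I$ be a rule with $k$ items and support $s\le 1/2$, and let $\Delta$ be the largest chi-squared value left after the transactions containing $I$ are deleted. We give a quadratic-time algorithm without parameters that, on every database, finds a rule $J$ with $\sqrt{chi(J)}\ge\sqrt{chi(I)}-O(k\sqrt{\Delta/s})$ for all such $I$ at once. It is therefore nearly optimal when the optimum exceeds its $\Delta$ by much more than $k^2/s$. The exponent of $s$ is best possible. Under the randomized Strong Exponential Time Hypothesis, for every fixed $k\ge2$, a ratio of $1/s^{1-\delta}$ allows no polynomial saving over trying all $k$-itemsets.

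We then let the items be arbitrary and the conclusion occur independently, at one rate outside $I$ and at no lower a rate inside. If its frequency is bounded away from 1, a second polynomial-time algorithm nearly matches $I$ once $chi(I)$ exceeds $k/s$ by a polylogarithmic factor. Under the planted clique hypothesis, neither the exponent of $k$ nor that of $1/s$ can be lowered.

**Categories and Subject Descriptors**

H.2.8 [**Database Applications**]: Data Mining; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

## 1. MOTIVATING EXAMPLE

Fix a conclusion $C$, and identify the rule $I\Rightarrow C$ with the itemset $I$. Let $x$ count the transactions that contain $I$, and let $y$ count those that also contain $C$. Among $n$ transactions, the *support* of $I$ is $s=x/n$. Table 1 (A) shows 50 transactions, grouped by their items, and Table 1 (B) evaluates all the rules.

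| items | with $C$ | without $C$ |
|---|---|---|
| $i_1,i_2,i_3$ | 6 | 0 |
| $i_1,i_2$ | 4 | 0 |
| $i_1$ | 10 | 10 |
| $i_2$ | 10 | 10 |

(A) Transactions

| itemset | $x$ | $y$ | chi-squared | $y-x/2$ |
|---|---|---|---|---|
| $\emptyset$ | 50 | 30 | 0 | 5 |
| $\{i_1\}$ or $\{i_2\}$ | 30 | 20 | 1.39 | 5 |
| $\{i_1,i_2\}$ | 10 | 10 | 8.33 | 5 |
| any containing $i_3$ | 6 | 6 | 4.55 | 3 |

(B) Rules

*Table 1: A Misleading Item*

The best rule is $\{i_1,i_2\}$. A greedy search guided by the chi-squared value takes $i_3$ and never recovers. The last column suggests a better guide. Outside the best rule, $C$ occurs at rate $1/2$, so the *excess* $y-x/2$ is conserved while we add items of that rule. The wrong item destroys part of it.

We do not know the rate $1/2$ in advance. But among itemsets with the same $x$, the one with the largest $y$ has the largest excess at every rate. This suggests keeping one itemset for each value of $x$ and discarding the rest of the lattice.

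### Pruning and its successors

Apriori [1] limits its search by a minimum support. Morishita and Sese [18] replaced that threshold with an upper bound derived from the convexity of the statistical metric. Their algorithm, AprioriSMP, is exact, and they proved that the optimization problem is NP-hard. Later work sharpened the pruning [19] and supplied corrections for multiple testing [22]. On the negative side, it is NP-hard even to find a conjunction of accuracy $1/2+\varepsilon$ when one of accuracy $1-\varepsilon$ exists [10]. A useful polynomial-time guarantee must therefore depend on the data.

### Support

The aim of [18] was to find significant rules efficiently without a support threshold, and its experiments used data in which one rule was made to stand out. We ask how far this aim can be met on such data. The answer is that the required significance grows in proportion to $1/s$.

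For a rule of confidence 100% and small support, with a conclusion that occurs in half of the transactions, the chi-squared value is about $x$. For short rules over a background without structure, our results then locate the limit of efficient mining at about $\sqrt n$ transactions.

## 2. DOMINANT RULES

Our first setting makes no probabilistic assumption. Delete the transactions that contain $I$, and let $\Delta(I)$ be the largest chi-squared value in the remaining database. This is the value of the next rule that sequential covering would find.

- **Dominant Rule Problem:** Given a database in which some unknown itemset $I$ has $chi(I)$ much larger than $\Delta(I)$, find a rule that is nearly as significant as $I$.

We prove that the search suggested in Section 1 finds a rule $J$ with

$$\sqrt{chi(J)}\ \ge\ \sqrt{chi(I)}-(4k+2)\sqrt{\frac{\Delta(I)}{s(1-s)}}\tag{1}$$

for every $k$ and every $k$-itemset $I$ of support $0<s<1$ (Theorem 4.1). The same run gives a guarantee for the entropy gain, the Gini index and the interclass variance. Given a bound on $k$ and an accuracy $\varepsilon$, a variant needs only $O(k\varepsilon^{-2}\log n)$ scans (Theorem 4.2). Appendix C gives databases on which (1) is asymptotically optimal while AprioriSMP examines $n^{\Omega(\log n)}$ itemsets.

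The transition at $1/s$ is abrupt. Let $k\ge2$ be fixed, and let there be $N$ items. If the ratio $chi(I)/\Delta(I)$ is only $1/s^{1-\delta}$, the randomized Strong Exponential Time Hypothesis rules out time $N^{k-\delta}\mathrm{poly}(n)$ (Theorem 5.1).

Searching along a frontier is an old idea. Bayardo and Agrawal [4] showed that optimal rules lie on the support/confidence border. ROCsearch [17] uses a convex hull as its beam, and Pareto optimization [20] keeps one solution of each size. Our covering step goes back to Haussler [13], and conditions that make an optimum stand out have been studied for other problems, for example in [7]. We know of no earlier guarantee like (1) for arbitrary databases, nor of a matching lower bound.

## 3. PLANTED RULES

Our second setting is statistical. The items are arbitrary and may be correlated in any way, as genotypes are. Only the conclusion is random.

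- **Planted Rule Problem:** The conclusion occurs independently in each transaction, with probability $b$ outside an unknown $k$-itemset $I$ and at least $b$ inside it. Find a rule that is nearly as significant as $I$.

For a balanced conclusion, a chi-squared value of order $k\log N$ is significant after correcting for all $k$-itemsets, and exhaustive search needs no condition on the support. We show that polynomial time suffices when

$$chi(I)\ \gg\ \frac{k}{s}\,\log^2 n\,\log(nN),$$

provided that $I$ is positively correlated with the conclusion, $s\le1/2$, and the frequency of the conclusion is bounded away from 1 (Theorem 4.3). Under the planted clique hypothesis, this threshold is optimal up to $n^{o(1)}$ factors (Theorem 5.2).

Learning conjunctions from randomly corrupted labels began with Angluin and Laird [3]. Kearns [14] made Haussler's algorithm tolerate such noise. A direct implementation of that method estimates the effect of each item to accuracy about $1/k$, and so pays a factor $k^2$. We reduce this to $k$ by consulting the conclusion in only logarithmically many rounds. The rounds borrow the geometric thresholds of parallel set cover [5], and removing transactions a piece at a time is the peeling of Friedman and Fisher [11].

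The closest earlier lower bound is that of Diakonikolas et al. [9]. It gives a quadratic dependence on the error for learning margin halfspaces with random noise, against statistical queries and low-degree tests. Reductions from planted clique to statistical problems go back to [6; 16]. Statistical optimality of subgroups is studied in [21], and optimal unions of regions at each support level in [26]. Our subject is the cost of computation.

## 4. MAIN RESULTS

### 4.1 Stamp Points

DEFINITION 4.1. *Let $D$ be a multiset of $n\ge2$ transactions over $N$ items, not counting the items of the conclusion. Let $\|D\|$ be $n+N$ plus the number of item occurrences. Each transaction $t$ has a real* target $w_t$. *For a conclusion $C$, the target is binary, with $w_t=1$ exactly when $t$ contains $C$.*

*Let $D_I$ consist of the transactions that contain $I$. Put*

$$x(I)=|D_I|,\qquad y(I)=\sum_{t\in D_I}w_t,\qquad m=y(\emptyset),\qquad \mu=m/n.$$

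*As in* [18]*, $(x(I),y(I))$ is the* stamp point *of $I$. Define*

$$z(x,y)=\frac{y-\mu x}{\sqrt{x(n-x)/n}},\qquad var(x,y)=z(x,y)^2,$$

*with value 0 when $x\in\{0,n\}$. This is the interclass variance. For a binary target, the chi-squared value is $chi=var/(\mu(1-\mu))$, taken to be 0 if the target is constant. We write $z(I)$, $var(I)$ and $chi(I)$ for the values at the stamp point of $I$.* □

Let $v_I$ be the indicator vector of $D_I$, centered and scaled to unit length, with $v_I=0$ if the indicator is constant. Then

$$z(I)=\langle v_I,w\rangle.\tag{2}$$

Throughout Section 4, $I$ denotes an itemset of support $s=x(I)/n$ with $0<s<1$.

DEFINITION 4.2. *A* convex metric *is a nonnegative convex function of the stamp point that vanishes on the line $y=\mu x$. A nonempty list $\mathcal L$ of itemsets* captures $I$ with loss $\Lambda$ *if the convex hull of $(0,0)$, $(n,m)$ and the stamp points of $\mathcal L$ contains a point $(x(I),y)$ with $y\ge y(I)-\Lambda$.* □

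The chi-squared value, the entropy gain, the Gini index and the interclass variance are convex metrics [18]. Capturing a rule serves all of them at once.

PROPOSITION 4.1. *Suppose that $\mathcal L$ captures $I$ with loss $\Lambda$. If $y(I)-\Lambda\ge\mu x(I)$, then every convex metric $F$ satisfies*

$$\max_{J\in\mathcal L}F(J)\ge F(x(I),y(I)-\Lambda).$$

*In all cases,*

$$\max_{J\in\mathcal L}\sqrt{var(J)}\ \ge\ z(I)-\frac{\Lambda}{\sqrt{ns(1-s)}}.$$

PROOF. Suppose that $y(I)-\Lambda\ge\mu x(I)$. The hull contains $(x(I),\mu x(I))$, so it also contains $(x(I),y(I)-\Lambda)$. A convex function attains its maximum over the hull at a vertex, and $F$ vanishes at $(0,0)$ and $(n,m)$. This proves the first claim, and $F=var$ gives the second. In the remaining case the right side of the second claim is negative. □

For a real number $b$, call $e_b(J)=y(J)-b\,x(J)$ the *excess* of $J$.

PROPOSITION 4.2. *If $x(J)\le x(I)$, and both $e_b(J)$ and $e_b(\emptyset)$ are at least $e_b(I)-\Lambda$, then $\{J\}$ captures $I$ with loss $\Lambda$.*

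PROOF. The linear function $y-bx$ is at least $e_b(I)-\Lambda$ on the segment from the stamp point of $J$ to $(n,m)$. This segment meets the line $x=x(I)$. □

### 4.2 Searching the Border

DEFINITION 4.3. *The* residual database *of $I$ is $D\setminus D_I$. Let $V(I)$ be the largest interclass variance of any itemset in that database. For a binary target, let $\Delta(I)$ be the largest chi-squared value there.* □

In this subsection, $b$ is the mean target in the residual database, $e=e_b$, and $V=V(I)$. The residual transactions have total excess zero, so

$$e(\emptyset)=e(I)=(\mu-b)n.\tag{3}$$

LEMMA 4.1. *Let $|I|\le k$, and let $J$ be any itemset with $x(J)>x(I)$. There is an item $i\in I$ such that $a=x(J)-x(J\cup\{i\})$ satisfies*

$$a\ge\frac{x(J)-x(I)}{k}\qquad\text{and}\qquad e(J\cup\{i\})\ge e(J)-2\sqrt{V\min\{ka,\ n-x(I)\}}.$$

PROOF. The definition of $V$ gives, for every itemset $J'$,

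$$\Big|\sum_{t\in D_{J'}\setminus D_I}(w_t-b)\Big|\le\sqrt{V\,|D_{J'}\setminus D_I|}.\tag{4}$$

Let $p=|D_J\setminus D_I|$, so that $x(J)-x(I)\le p\le n-x(I)$. Each of these $p$ transactions lacks an item of $I$. Some $i\in I$ is therefore missing from $a\ge p/k$ of them.

Adding $i$ removes no transaction of $D_I$. Hence $e(J)-e(J\cup\{i\})$ is the difference of the sums in (4) for $J$ and $J\cup\{i\}$. It is at most $2\sqrt{Vp}$. □

The lemma does not require $J\subseteq I$. We may thus exchange the current itemset for an unrelated one with a better stamp point and continue. Figure 1 exploits this.

```
B[n] := the empty itemset; all other entries are undefined;
for x := n down to 1, if B[x] is defined, do
    scan D to get the stamp point of B[x] ∪ {i} for every item i;
    for each such extension J with x(J) < x do
        if B[x(J)] is undefined or y(J) > y(B[x(J)]) then B[x(J)] := J;
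return the defined entries of B;
```

*Figure 1: BorderSearch*

We store an entry as one item and a pointer to the entry that it extends. After marking the items of $B[x]$, we can process a transaction in time proportional to its length. Each iteration takes $O(\|D\|)$ operations.

THEOREM 4.1. *BorderSearch takes $O(n\|D\|)$ operations. For every $k$ and every $k$-itemset $I$ of support $0<s<1$, its output captures $I$ with loss*

$$\Lambda=(4k+2)\sqrt{V(I)\,(n-x(I))}.$$

*In particular, it contains an itemset $J$ with $\sqrt{var(J)}\ge z(I)-(4k+2)\sqrt{V(I)/s}$.*

PROOF. An entry is updated only from larger indices, so it is final before it is extended. We follow a sequence of final entries, starting at $J_0=\emptyset$. Put $\sigma_j=x(J_j)-x(I)$.

While $\sigma_j>0$, apply Lemma 4.1 to $J_j$, obtaining an item $i$ and a number $a_j$. Set $J_{j+1}=B[x(J_j)-a_j]$. This entry has the same $x$ as $J_j\cup\{i\}$ and at least the same $y$. Its excess is therefore no smaller than that of $J_j\cup\{i\}$.

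If $\sigma_{j+1}\ge0$, then $\sigma_j\le ka_j$ gives

$$\sqrt{\sigma_j}-\sqrt{\sigma_{j+1}}\ \ge\ \frac{a_j}{2\sqrt{\sigma_j}}\ \ge\ \frac{\sqrt{a_j}}{2\sqrt k}.$$

The excess lost in such a step is at most

$$2\sqrt{Vka_j}\ \le\ 4k\sqrt V\,\big(\sqrt{\sigma_j}-\sqrt{\sigma_{j+1}}\big).\tag{5}$$

These losses telescope to at most $4k\sqrt{V(n-x(I))}$. Only the last step can have $\sigma_{j+1}<0$, and it loses at most $2\sqrt{V(n-x(I))}$.

The sequence ends at an entry $J$ with $x(J)\le x(I)$ and $e(J)\ge e(\emptyset)-\Lambda$. Now apply (3) and Propositions 4.2 and 4.1. □

To cover negative correlations, run the algorithm again with the target $1-w$, which changes the sign of $z$. For a binary target we have $V(I)=b(1-b)\Delta(I)$. Concavity of $p(1-p)$ gives $\mu(1-\mu)\ge(1-s)b(1-b)$. The best rule of the two runs therefore satisfies (1).

#### Fewer scans

Given $k$ and $0<\varepsilon\le1$, put $\theta=\varepsilon^2/(4k)$. Place the value $x\ge1$ in bucket $\lfloor\log_{1+\theta}x\rfloor$, and give $x=0$ a lowest bucket of its own. Modify BorderSearch to keep one itemset per bucket, namely the one with the largest $y-\mu x$. Buckets are processed from high to low, and an extension may update only a lower bucket.

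THEOREM 4.2. *The modified algorithm takes $O(k\varepsilon^{-2}\|D\|\log n)$ operations. For every $I$ with $|I|\le k$, $0<s\le1/2$ and $z(I)\ge0$, its output contains an itemset $J$ with*

$$\sqrt{var(J)}\ \ge\ (1-4\varepsilon)\,z(I)-(8k+2)\sqrt{V(I)/s}.$$

PROOF. There are $O(\theta^{-1}\log n)$ buckets, and each costs one scan.

Follow a sequence as before, now while $x(J_j)>(1+\varepsilon)x(I)$. Then $a_j\ge\varepsilon x(J_j)/(2k)$, and so $\theta x(J_j)\le\varepsilon a_j/2$. The extension $J_j\cup\{i\}$ falls in a lower bucket. The final entry $J_{j+1}$ of that bucket has an $x$ within $\varepsilon a_j/2$ of the extension's. Thus $x$ decreases by at least $a_j/2$ in each step, and $\sum_ja_j\le2n$.

The factor $4k$ in (5) becomes $8k$. The extensions therefore lose at most $\Lambda'=(8k+2)\sqrt{V(n-x(I))}$ in total.

By (3), the excess equals $(y-\mu x)+e(I)x/n$, and

$$e(I)=\frac{y(I)-\mu x(I)}{1-s}\ge0.$$

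Replacing the extension by $J_{j+1}$ loses at most $e(I)\varepsilon a_j/(2n)$. These losses sum to at most $\varepsilon e(I)$.

We end at an entry $J$ with $x(J)\le(1+\varepsilon)x(I)$ and $e(J)\ge(1-\varepsilon)e(I)-\Lambda'$. If $x(J)\le x(I)$, use Proposition 4.2. Otherwise, scale the stamp point of $J$ by $x(I)/x(J)\ge1-\varepsilon$. In both cases $I$ is captured with loss $2\varepsilon e(I)+\Lambda'$. Proposition 4.1 and $1-s\ge1/2$ complete the proof. □

### 4.3 Peeling in Phases

DEFINITION 4.4. *In a* planted model*, the items of all transactions and a $k$-itemset $I$ are fixed arbitrarily. The targets $w_t\in[0,1]$ are independent, with $\mathrm E\,w_t=b+g_t$. Here $g_t=0$ outside $D_I$ and $g_t\ge0$ inside. For a set $A$ of transactions, write $g(A)=\sum_{t\in A}g_t$.* □

A search that consults the targets before each new item can adapt to their noise. The algorithm in Figure 2 consults a fresh part of them once per phase, only to decide which items are harmless. It then chooses among those items without looking at the targets. Put

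$$P=\lceil\log_2n\rceil,\qquad\lambda=10\ln(nN),\qquad a_j=n/2^j,\qquad\pi_j=\frac1{2P-j+1}.$$

```
Color the transactions independently: color 0 with probability 1/2,
    and each color 1,...,P with probability 1/(2P);
for each b' in {0, 1/n, 2/n, ..., 1} do
    J := the empty itemset; record J;
    for j := 1 to P do
        for each item i do
            A_i  := the transactions of D_J that lack i;
            A'_i := those in A_i whose color is not among 1,...,j-1;
            Z_i  := the sum of w_t over those in A_i of color j;
            approve i if |A_i| ≤ 2 a_j and √Z_i ≤ √(π_j b' |A'_i|) + √λ;
        for each item i approved in this phase, in any order, do
            if at least a_j transactions of the current D_J lack i
                then add i to J and record J;
return all recorded itemsets;
```

*Figure 2: PhasedPeeling*

We use the following form of the Chernoff bound.

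PROPOSITION 4.3. *If $Z$ is a sum of independent $[0,1]$-valued variables, then for every $q>0$,*

$$\Pr\big(|\sqrt Z-\sqrt{\mathrm EZ}|\ge\sqrt q\big)\le2e^{-q}.$$

PROOF. See Appendix A. □

THEOREM 4.3. *PhasedPeeling takes $O(n^2N\log n)$ operations and is not given $b$, $k$ or $s$. In every planted model, with probability at least $1-1/n$, it records an itemset $J$ of at most $2kP$ items such that $\{J\}$ captures $I$ with loss $O\big(\log n\sqrt{km\log(nN)}\big)$. If the target is binary and not constant, and $z(I)\ge0$, this gives*

$$\sqrt{chi(J)}\ \ge\ \sqrt{chi(I)}-O\left(\log n\sqrt{\frac{k\log(nN)}{s(1-s)(1-\mu)}}\right).$$

*The implied constants are absolute.*

PROOF. Consider a run with $b\le b'\le b+1/n$. Put

$$q=kP^2\lambda,\qquad\bar m=\mathrm E\,m,\qquad\Lambda_0=\sqrt{q\bar m}+q.$$

*Two events.* Condition on the color classes $1,\dots,j-1$ and on their targets. This determines $J$ at the start of phase $j$, and all the sets $A_i$ and $A_i'$. Each other transaction has color $j$ independently with probability $\pi_j$, and its target is unaffected by the conditioning. Thus $Z_i$ is a sum of independent $[0,1]$-valued variables with mean

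$$\nu_i=\pi_j\big(b|A_i'|+g(A_i')\big).$$

By Proposition 4.3, except with probability $2NPe^{-\lambda}$, every test of the run satisfies

$$|\sqrt{Z_i}-\sqrt{\nu_i}|\le\sqrt\lambda.\tag{6}$$

Let $D^0$ be the class of color 0. For each itemset $J$ of at most $2kP$ items, apply Proposition 4.3 with parameter $q$ to $y(J)$ and to $g(D^0\setminus D_J)$. Both means are at most $\bar m$. Except with probability $4(N+1)^{2kP}e^{-q}$, all these itemsets satisfy

$$|e_b(J)-g(D_J)|\le2\Lambda_0,\qquad g(D\setminus D_J)\le2g(D^0\setminus D_J)+4\Lambda_0.\tag{7}$$

The two failure probabilities sum to less than $1/n$. Assume (6) and (7).

*Progress.* We claim that, at the start of phase $j$, every $i\in I$ has $|A_i|\le2a_j$. This is clear for $j=1$. Suppose that it holds for $j$. For $i\in I$, the set $A_i$ is disjoint from $D_I$, so $g(A_i')=0$. By (6), $i$ is approved. At the end of the phase it is missing from fewer than $a_j=2a_{j+1}$ transactions of $D_J$, which proves the claim.

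Since $a_P\le1$, the run ends with $D_J\subseteq D_I$. Let $J^*$ be its first itemset with $x(J^*)\le x(I)$. At the start of phase $j$ we have $x(J)\le x(I)+2ka_j$, and each addition removes at least $a_j$ transactions. Phase $j$ therefore contributes at most $\min\{2k,n/a_j\}$ items to $J^*$. In particular, $|J^*|\le2kP$.

*Loss.* If $i$ is approved in phase $j$, then (6) gives

$$\sqrt{\nu_i}\le\sqrt{\pi_jb'|A_i'|}+2\sqrt\lambda.$$

Square this inequality, and use $(b'-b)|A_i'|\le1$, $|A_i'|\le2a_j$ and $\pi_j\ge1/(2P)$. We obtain

$$g(A_i')\le8\sqrt{P\lambda b'a_j}+9P\lambda.$$

Every transaction of $D^0\setminus D_{J^*}$ belongs to the set $A_i'$ of the item and phase that removed it. Hence

$$g(D^0\setminus D_{J^*})\le\sum_{j=1}^P\min\{2k,n/a_j\}\Big(8\sqrt{P\lambda b'a_j}+9P\lambda\Big).$$

The numbers $\min\{2k\sqrt{a_j},\,n/\sqrt{a_j}\}$ are at most $\sqrt{2kn}$, and they decrease geometrically on both sides of $a_j=n/(2k)$. Their sum is $O(\sqrt{kn})$. Since $b'n\le\bar m+1$, the right side is $O(\Lambda_0)$.

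By (7), $g(D_{J^*})\ge g(D)-O(\Lambda_0)$. Also $g(D_I)=g(D)$. Applying the first part of (7) to $J^*$, $I$ and $\emptyset$ shows that $e_b(J^*)$ and $e_b(\emptyset)$ are both at least $e_b(I)-O(\Lambda_0)$. By Proposition 4.2, $\{J^*\}$ captures $I$ with loss $O(\Lambda_0)$.

Finally, the deviation bound used for $y(\emptyset)$ says that $\sqrt{\bar m}\le\sqrt m+\sqrt q$. If $m\ge q$, it follows that $\Lambda_0\le3\sqrt{qm}$. If $m<q$, then $\sqrt{qm}\ge m\ge y(I)$, and every list captures $I$ with that loss. This proves the bound on the loss. Proposition 4.1 gives the bound on the chi-squared value. □

When the effect is uniform, the output also competes with all short rules.

COROLLARY 4.1. *Suppose that $g_t$ is constant on $D_I$ and that $s\le1/2$. With probability at least $1-2/n$, the itemset $J$ of Theorem 4.3 satisfies*

$$\sqrt{var(J)}\ \ge\ \max_{|J'|\le2kP}\sqrt{var(J')}-O\big(\log n\sqrt{k\log(nN)/s}\big).$$

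PROOF. The centered vector $\mathrm Ew$ is a nonnegative multiple of $v_I$. Hence $|\langle v_{J'},\mathrm Ew\rangle|\le\langle v_I,\mathrm Ew\rangle$ for every $J'$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,

$$|\langle v_{J'},w-\mathrm Ew\rangle|\le\sqrt{kP\lambda}$$

for all $J'$ of at most $2kP$ items. By (2), $\sqrt{var(J')}\le z(I)+2\sqrt{kP\lambda}$. Combine this with Theorem 4.3, Proposition 4.1 and $m\le n$. □

### 4.4 Several Rules

A rule need not dominate the whole database. It is enough that it dominates among the transactions containing a few of its items.

COROLLARY 4.2. *Let $S\subset I$, where $|I|=k$ and $x(S)>x(I)$. Let $V_S$ be the largest interclass variance in the database $D_S\setminus D_I$. Run BorderSearch on $D_S$, and add $S$ to every returned itemset. One resulting itemset $J$ satisfies, in the whole database,*

$$\sqrt{var(J)}\ge z(I)-(4k+2)\sqrt{V_S\,x(S)/x(I)}.$$

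PROOF. The list contains $S$, so its hull for $D$ contains its hull for $D_S$. By Theorem 4.1, it captures $I$ with loss $(4k+2)\sqrt{V_S(x(S)-x(I))}$. Use Proposition 4.1 and $x(S)-x(I)\le(1-s)x(S)$. □

Trying every $S$ of at most $\ell$ items multiplies the running time by $O(N^\ell)$ and gives this guarantee for all rules at once.

A union of $r$ rules can be handled with richer assumptions. Introduce a derived item for each disjunction of at most $r$ items. By distributivity, the union of $r$ rules of length $k$ is an itemset of at most $k^r$ derived items. Our theorems then apply with $k^r$ in place of $k$ and $O(N^r)$ in place of $N$.

Some such change of output is needed. For all constants $\zeta,\eta>0$, it is NP-hard to distinguish data labeled exactly by a two-term DNF, one term of which has accuracy $1-\zeta$, from data on which no conjunction has accuracy above $1/2+\eta$ [12, Theorem 1.1].

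## 5. LOWER BOUNDS

Both lower bounds are conditional. The first uses the randomized Strong Exponential Time Hypothesis (SETH). It states that for every $\varepsilon>0$ there is a $d$ such that no bounded-error algorithm solves $d$-SAT on $v$ variables in time $O(2^{(1-\varepsilon)v})$.

THEOREM 5.1. *Assume randomized SETH, and fix $k\ge2$, $0<\delta<1/2$ and $c\ge1$. No bounded-error algorithm running in time $O(N^{k-\delta}n^c)$ distinguishes the following two kinds of database with a binary target.*

- *Yes: some $k$-itemset $I$ has confidence 100%, and*
$$n^{-1/2-\delta}\le s\le n^{-1/2},\qquad chi(I)\ge n^{1/2-\delta},\qquad\Delta(I)\le\log^2n.$$
- *No: every itemset, of any length, has chi-squared value at most $\log^2n$.*

PROOF. See Appendix B. □

For $\delta\le1/6$, the Yes case has $\Delta(I)/s^{1-6\delta}=o(chi(I))$. Suppose that (1) held with $s^{1-6\delta}$ in place of $s$, and with any function of $k$ in place of $4k+2$. The returned rule would then distinguish the two cases. Thus the exponent of $s$ cannot be improved even in time $N^{k-\delta}\mathrm{poly}(n)$, whereas time $N^k\mathrm{poly}(n)$ suffices to evaluate every $k$-itemset.

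The *planted clique hypothesis* concerns a uniformly random graph on $M$ vertices. It states that, for every fixed $0<\beta<1/2$, no randomized polynomial-time algorithm has constant advantage in distinguishing this graph from one with a clique added on $\lceil M^\beta\rceil$ random vertices. Cliques of size $\Omega(\sqrt M)$ can be found in polynomial time [2].

THEOREM 5.2. *Assume the planted clique hypothesis, and fix $\varepsilon>0$ and $0\le\kappa<\tau<(1+\kappa)/2$. There is a family of planted models with a binary target, confidence 100%, and*

$$N=n,\qquad k=\Theta(n^\kappa\log n),\qquad x(I)=\Theta(n^\tau),\qquad b=1/2-o(1),$$

*with the following property. No randomized polynomial-time algorithm returns an itemset $J$ with $chi(J)\ge\varepsilon\,chi(I)$, with probability at least $1/2$, in every model of the family.*

PROOF. See Appendix C. □

In these models $chi(I)=\Theta(n^\tau)$ with high probability, which exceeds $k\log N$ by a polynomial factor. The ratio of $chi(I)$ to $k/s$ is $n^{2\tau-1-\kappa-o(1)}$, and its exponent can be arbitrarily close to zero. The threshold of Theorem 4.3 therefore cannot be lowered to $k^{1-\delta}/s$ or to $k/s^{1-\delta}$.

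## 6. CONCLUSION

A dominant rule can be mined without traversing the lattice and without choosing a minimum support. Support nevertheless governs the complexity: the rule must stand above its background by a factor proportional to $1/s$. Under the two stated hypotheses this factor is necessary, both for arbitrary databases and for random conclusions.

We have not shown that the factor $k^2$ for arbitrary databases is necessary, and we have not optimized the logarithms in Theorem 4.3. The algorithms do not certify that a rule is dominant, and we have not evaluated them experimentally.

## APPENDIX

## A. PROOF OF PROPOSITION 4.3

Let $\nu=\mathrm EZ$. The case $\nu=0$ is trivial. For every real $\theta$, we have $\mathrm Ee^{\theta Z}\le\exp(\nu(e^\theta-1))$. Hence both $\Pr(Z\ge u)$ for $u\ge\nu$ and $\Pr(Z\le u)$ for $0\le u\le\nu$ are at most

$$\exp\big(-(u\ln(u/\nu)-u+\nu)\big).$$

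For $u>0$, the inequality $\ln(u/\nu)\ge2(1-\sqrt{\nu/u})$ gives

$$u\ln(u/\nu)-u+\nu\ge(\sqrt u-\sqrt\nu)^2.$$

For $u=0$ both sides equal $\nu$. Take $\sqrt u=\sqrt\nu\pm\sqrt q$ whenever this is nonnegative. □

## B. PROOF OF THEOREM 5.1

In the $k$-Orthogonal Vectors problem we are given $k$ groups of $M$ binary vectors, of dimension $\lceil\log^2M\rceil$. A solution chooses one vector from each group so that every coordinate is zero in some chosen vector. Under randomized SETH, for every fixed $k\ge2$ and $\varepsilon>0$, this problem has no bounded-error algorithm of time $O(M^{k-\varepsilon})$ [25; 24]. We reduce it to the problem in the theorem. Constants below may depend on $k$, $\delta$ and $c$.

Regard each vector as an item, so that $N\le kM$. Let $U_0$ consist of the coordinates and one element for each group. An item *covers* its zero coordinates and the element of its group. The covers of $U_0$ with at most $k$ items are exactly the solutions.

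**Isolating a solution.** We sample in the manner of [23]. For each group, choose $j$ uniformly from $\{1,\dots,\lceil\log_2M\rceil+1\}$, and keep each item of the group independently with probability $2^{-j}$.

Let $A$ be a nonempty subset of a group. One choice of $j$ has $2|A|\le2^j<4|A|$, and it keeps exactly one member of $A$ with probability at least $1/8$. Apply this to the groups in turn, taking for $A$ the items of the current group that occur in a surviving solution. If there was a solution, exactly one remains with probability $\Omega(\log^{-k}M)$. In that case we call it $I$.

**Creating a gap.** This step is Lin's construction [15]. Let $h=\lceil k/\delta\rceil$. Choose $O(\log M)$ random maps $\varphi$ from the items to $\{1,\dots,h\}$. A given map is injective on a given set of at most $h$ items with probability at least $h!/h^h$. So, with probability $1-O(1/M)$, every such set has an injective map in the family.

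The new universe $U$ has an element $*$ that every item covers. It also has an element $(\varphi,f)$ for each chosen map $\varphi$ and each function $f$ from the $k$-subsets of $\{1,\dots,h\}$ to $U_0$. Item $i$ covers $(\varphi,f)$ if it covers $f(A)$ for some $k$-subset $A$ containing $\varphi(i)$. Then $|U|=(\log M)^{O(1)}$, and two properties hold.

1. *Every solution covers $U$.* Given $(\varphi,f)$, take a $k$-subset $A$ containing the image of the solution. Some item of the solution covers $f(A)$.

2. *Every cover $J$ of $U$ with $|J|\le h$ contains a solution.* Otherwise, take $\varphi$ injective on $J$. For each $A$, the set $J\cap\varphi^{-1}(A)$ has at most $k$ items, so it leaves some element of $U_0$ uncovered. Call that element $f(A)$. No item of $J$ covers $(\varphi,f)$, a contradiction.

**The database.** Put $R=\lceil M^{\delta/(4c)}\rceil$, and let $p$ be the largest power of two not exceeding $R^{-\delta/k}$. We create transactions of two kinds.

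- There are $R$ *core* transactions with target 1. Each contains each item independently with probability $p$.
- For every element of $U$, there are $2R^2$ *padding* transactions. They contain exactly the items that do not cover that element. Half have target 1 and half have target 0.

Thus $n=R+2R^2|U|=R^{2+o(1)}$. An itemset occurs in no padding transaction exactly when it covers $U$.

Since $Rp^h\le1$, a fixed $h$-itemset occurs in at least $L$ core transactions with probability at most $1/L!$. We can therefore choose $L=O(\log M)$ so that, with probability $1-O(1/M)$, every $h$-itemset occurs in at most $L$ of them. Assume this.

**The rule.** Suppose that $I$ is the unique solution. By property 1, $D_I$ consists of core transactions, so the confidence is 100%. With probability $1-O(1/M)$,

$$x(I)=\Theta(R^{1-\delta})=n^{1/2-\delta/2-o(1)}.$$

Since $\mu=1/2+o(1)$, we have $chi(I)\ge x(I)(1-\mu)/\mu\ge x(I)/2$. For large $M$, this gives the required bounds on $s$ and $chi(I)$.

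**The background.** Let $D'=D$ if there is no solution, and let $D'=D\setminus D_I$ if $I$ is the unique solution. Then $D'$ contains all the padding and $R'\le R$ core transactions. Let $n'$ be its size, so that its mean target is $\mu'=1/2+R'/(2n')$.

Suppose that a nonempty itemset $J$ occurs in $x$ transactions of $D'$, of which $R_J$ are core. Its deviation is

$$d=y-\mu'x=\frac{R_J}{2}-\frac{R'x}{2n'},\qquad\text{so that}\quad|d|\le R/2.$$

For $0<x<n'$, its interclass variance in $D'$ is $d^2\big(1/x+1/(n'-x)\big)$. There are three cases.

- If $J$ does not cover $U$, then $x\ge2R^2$. Also $n'-x\ge2R^2$, because $J$ covers $*$. The variance is at most $1/4$.
- If $J$ covers $U$ and $|J|\le h$, property 2 shows that the solution $I$ exists and that $J\supseteq I$. Then $x=0$.
- If $J$ covers $U$ and $|J|>h$, then $x=R_J\le L$ and $|d|\le x/2$. The variance is at most $L$.

Every chi-squared value in $D'$ is therefore $O(\log M)$, which is at most $\log^2n$ for large $M$. An instance with no solution gives a No database, and an instance with a unique solution gives a Yes database, each with probability $1-O(1/M)$.

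**Running time.** Suppose that the distinguisher exists. Reduce its error to $1/M$ by repetition, and stop it if it exceeds its time bound. Repeat the whole construction $O(\log^kM)$ times, and accept if any trial answers Yes. A trial that keeps several solutions can only arise from a solvable instance, so its answer does no harm.

This decides $k$-Orthogonal Vectors with bounded error. Building a database takes time $M^{1+\delta/2+o(1)}$, and a call to the distinguisher takes time $M^{k-\delta/2+o(1)}$. Both exponents are below $k$, contradicting randomized SETH. □

## C. PROOF OF THEOREM 5.2

We first bound all the rules of a random table.

LEMMA C.1. *Consider $M$ items and at most $M$ transactions. The transactions in a set $T$ have arbitrary fixed items and target 1. All other entries are independent fair bits, and all other targets are independent Bernoulli variables of mean $b$, independent of the entries. With probability $1-M^{-\omega(1)}$, every itemset $J$ satisfies*

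$$\sqrt{var(J)}\le(1-b)\sqrt{|T|}+O(\log M).$$

PROOF. Let $\ell=\lceil3\log_2M\rceil$. The probability of an $\ell\times\ell$ submatrix of ones outside $T$ is at most $M^{2\ell}2^{-\ell^2}\le M^{-\ell}$. If there is none, each set $D_J\setminus T$ either comes from fewer than $\ell$ items or has fewer than $\ell$ transactions. There are then $\exp(O(\log^2M))$ possible pairs $(D_J\setminus T,\ x(J))$.

Write $w=b\mathbf 1+(1-b)\mathbf 1_T+\xi$. The vector $\xi$ vanishes on $T$ and has independent centered coordinates elsewhere. The pair above determines $v_J$ outside $T$. Hoeffding's inequality and a union bound over the pairs give $|\langle v_J,\xi\rangle|=O(\log M)$ for all $J$, with the stated probability. Since $\langle v_J,\mathbf 1\rangle=0$ and $|\langle v_J,\mathbf 1_T\rangle|\le\sqrt{|T|}$, the lemma follows from (2). □

**From a graph to a matrix.** Put $\beta=(\tau-\kappa)/(1-\kappa)$, which lies in $(0,1/2)$. Fix $0<\eta<1-2\beta$. We are given a graph on $M'$ vertices that is either uniformly random or has a planted clique with exponent $(\beta+\eta)/(1+\eta)<1/2$. Let $M=\lfloor M'^{1/(1+\eta)}\rfloor$. The planted clique contains a known fraction $\rho=\Theta(M^{\beta-1})$ of the vertices.

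Choose $2M$ distinct vertices at random, and take the adjacency matrix between the first $M$ and the last $M$. In the null case, this is a matrix of fair bits. In the planted case, the indicators of clique membership are within variation distance $O(M/M')=o(1)$ of independent Bernoulli variables of mean $\rho$. This is the bound of [8] for sampling with and without replacement from an urn with two types of balls.

Up to an error $o(1)$, we thus obtain a *planted matrix*. Its rows and columns are marked independently with probability $\rho$. An entry is 1 if its row and column are both marked, and is a fair bit otherwise.

**From a matrix to a block.** The columns become items. For each row, toss a fair coin $w_t$. If $w_t=1$, use the row as the transaction. If $w_t=0$, use a fresh row of fair bits.

Call a transaction *special* if it is a retained marked row. In a planted block, the expected number of special transactions is $K=\rho M/2$. Every other transaction consists of fair bits, whatever its target. Given the entries, the marked columns and the special transactions, the other targets are independent with mean

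$$b=\frac{1-\rho}{2-\rho}.$$

A null block has no special transactions, and its targets have mean $1/2$. Lemma C.1 applies to both kinds of block.

**The test.** Let $B=\lceil M^{\kappa/(1-\kappa)}\rceil$. Form $B$ blocks on disjoint sets of items. One, at a uniformly random position, comes from the given graph. The others come from planted matrices that we sample ourselves. Give every transaction all the items of the other blocks. Then $n=N=BM$.

Run the assumed algorithm, and let $J_j$ be the part of its output $J$ in block $j$. Let $var_j$ be the interclass variance of $J_j$ within block $j$. Accept if $var_j\ge\varepsilon K/12$ for the block that came from the graph.

In the null case, Lemma C.1 bounds this variance by $O(\log^2M)$. The test accepts with probability $o(1)$.

**The planted case.** Now the blocks are independent and identically distributed. Let $I$ consist of the first $\lceil2\log_2n\rceil$ marked columns of every block. By Chernoff bounds, with probability $1-o(1)$, every block has that many marked columns and $(1+o(1))K$ special transactions. A transaction that is not special contains $I$ with probability at most $n^{-2}$. So with probability $1-o(1)$, $D_I$ is exactly the set of special transactions.

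Condition on entries, marked columns and special transactions for which these events hold. The targets then follow a planted model with

$$k=\Theta(n^\kappa\log n),\qquad x(I)=(1+o(1))BK=\Theta(n^\tau).$$

These models form the family in the theorem. With high probability $\mu=1/2+o(1)$, and so $var(I)=(1/4+o(1))BK$. By assumption, with probability at least $1/2-o(1)$,

$$var(J)\ge\varepsilon(1/4-o(1))BK.$$

Let $m_j$ be the sum of the targets in block $j$. The vector $v_J$ lies in the span of the normalized block indicators and the vectors $v_{J_j}$ formed within the blocks. The nonzero vectors of this family are orthonormal. Projecting $w-\frac12\mathbf 1$ onto their span gives

$$var(J)\le\sum_{j=1}^Bvar_j+\sum_{j=1}^B\frac{(m_j-M/2)^2}{M}.$$

Unconditionally, each $m_j$ is binomial with parameters $M$ and $1/2$. With probability $1-o(1)$, the second sum is at most $B\log^2M$, and Lemma C.1 gives $var_j\le K$ for every $j$.

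With probability at least $1/2-o(1)$, we therefore have $\sum_jvar_j\ge\varepsilon BK/6$, and at least an $\varepsilon/12$ fraction of the blocks have $var_j\ge\varepsilon K/12$. The position of the block that came from the graph is independent of the database. The test accepts with probability at least $\varepsilon/24-o(1)$, contradicting the planted clique hypothesis. □

**Comparison with AprioriSMP.** The same construction gives the example promised in Section 2. Take a single planted block with $n=N=M$ and $\rho=n^{-1/3}$, so that $K=n^{2/3}/2$. All the following statements hold with probability $1-o(1)$.

By Lemma C.1, both $chi(I)$ and the optimum are $(1+o(1))K$. The same lemma, applied to the residual database, gives $\Delta(I)=O(\log^2n)$. The error term in (1) is $O(n^{1/6}\log^2n)=o(\sqrt K)$. BorderSearch therefore returns a rule within a factor $1-o(1)$ of the optimum.

On the other hand, a Chernoff bound and a union bound show that every itemset of at most $\frac14\log_2n$ items has $y\ge n^{3/4}/4$. Its upper bound in AprioriSMP is at least $chi(y,y)\ge y(1-\mu)/\mu$, which exceeds the optimum. None of these $n^{\Omega(\log n)}$ itemsets is pruned.
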